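# A short proof of the characterization of Q-matrices of exact order two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohan, Parthasarathy and Sridhar determined which $n\times n$ matrices of exact order 2, with $n\ge5$ and positive minimax value, are $Q$-matrices. We give a short, self-contained proof of their theorem, for the $P$- and $N$-types together. The signed number of solutions of the linear complementarity problem is computed at two right-hand sides, and the two answers are compared. No game theory, reduction to smaller matrices of exact order 2, or earlier result on exact orders 0 and 1 is needed. The same lemmas, with two classical results, also give their characterization of $N$-matrices of exact order 1 for $n\ge4$.

## 0. Notation

We write $[n]=\{1,\dots,n\}$ and $\bar J=[n]\setminus J$. For $A\in R^{n\times n}$, the submatrix with rows $J$ and columns $K$ is $A_{JK}$, the $i$th row is $A_{i\cdot}$, and the $i$th column is $A_{\cdot i}$. Deleting the $i$th row and column of $A$ gives $B_i$. The empty determinant is 1. Inequalities are entrywise, and $A\not<0$ means that some entry of $A$ is nonnegative. The columns of a matrix $C$ generate the cone $\operatorname{pos}(C)$. The *value* $v(A)$ is the maximum of $\min_i(Ax)_i$ over probability vectors $x$.

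## 1. Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for $w,z\in R^n$ with

$$w=q+Az,\qquad w\ge0,\quad z\ge0,\quad w^tz=0. \tag{1.1}$$

We denote the number of solutions by $s(q)$. If $s(q)>0$ for every $q$, then $A$ is a $Q$-matrix, and we write $A\in Q$.

**DEFINITION 1.1.** $A$ has *exact order $k$* if, for some $\epsilon=\pm1$, its principal minors of orders $1,\dots,n-k$ have sign $\epsilon$ and those of higher order have sign $-\epsilon$. It is a $P$-matrix of exact order $k$ when $\epsilon=1$, and an $N$-matrix of exact order $k$ when $\epsilon=-1$. A matrix $B$ of exact order 1 is of the *second category* if $B\le0$ or $B^{-1}\le0$, and of the *first category* otherwise.

Exact order matrices were introduced by Mohan, Parthasarathy and Sridhar (1994), cited below as MPS. Their main result, Theorem 4.9, concerns a matrix $A$ of exact order 2 with $n\ge5$ and $v(A)>0$. It states that $A\in Q$ if and only if the set

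$$L=\{i:\ B_i\not<0,\ B_i\text{ is of the second category}\}$$

is empty or has two elements. Their proof divides the matrices of exact order 2 into three categories and treats each separately. It draws on Kaplansky's (1945) theory of completely mixed games, on the work of Olech, Parthasarathy and Ravindran (1991), and on solution counts for exact orders 0 and 1. For necessity, it deletes rows and columns of $A^{-1}$ and applies the earlier results to what remains.

The closest later work is that of Sridhar (1996). He showed that a matrix of exact order $k$ with $n\ge k+3$ is a $Q$-matrix exactly when its degree is $\pm1$, and he described exact order 2 through the structure of the inverse. We know that paper only from its abstract and do not use it. What we offer as new is the proof, not the statements.

We keep two ideas of MPS. The rows of $A^{-1}$ indexed by $L$ are positive (their Lemma 4.6), and the degree of $A$ is $\epsilon(1-|L|)$ (in the proofs of their Theorems 4.4 and 4.8). The simplification comes from three changes.

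1. The positivity is obtained by one elimination step, without comparing $v(A)$ and $v(A^t)$.
2. The degree formula is obtained by one convexity argument, valid for all categories.
3. Necessity is obtained from a right-hand side at which all solutions have the same index. When $L\neq\emptyset$ and $A^{-1}$ has a negative entry, there are exactly $1-|L|$ solutions there, which forces both $|L|=1$ and $A\notin Q$.

§2 contains three elementary lemmas, and §3 proves the theorem. In §4, which is not needed for that proof, we apply the same lemmas to exact order 1. In §5 we recover some game theoretic results of MPS as consequences.

## 2. Preliminaries

Let $A$ be *nondegenerate*, that is, with no zero principal minor. For $K\subseteq[n]$, let $C_K$ have $k$th column $-A_{\cdot k}$ if $k\in K$, and $I_{\cdot k}$ otherwise. Then $\det C_K=(-1)^{|K|}\det A_{KK}$. Call $q$ *generic* if no $C_K^{-1}q$ has a zero coordinate. This excludes only finitely many hyperplanes.

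The *support* of a solution of (1.1) is $K=\{k:z_k>0\}$, and its *index* is $\operatorname{sgn}\det A_{KK}$. For generic $q$ there is one solution with support $K$ if $q\in\operatorname{pos}(C_K)$, and none otherwise.

The first two lemmas are known, and we include their proofs for completeness. For the first see Howe and Stone (1983) or Cottle, Pang and Stone (1992, Chapter 6). For the second see Mohan and Sridhar (1992).

**LEMMA 2.1.** *For nondegenerate $A$, the sum of the indices of the solutions is the same for all generic $q$. If this sum, denoted by $\deg A$, is nonzero, then $A\in Q$.*

PROOF. Join two generic vectors by a path crossing the excluded hyperplanes one at a time. The cones entered or left at a crossing come in pairs $\operatorname{pos}(C_K)$, $\operatorname{pos}(C_{K\cup\{k\}})$, whose common facet contains the crossing point. The two cones lie on opposite sides of this facet exactly when their determinants have opposite signs, that is, when their indices agree. So either a solution is replaced by one of the same index, or two solutions of opposite indices appear or disappear together. The sum is unchanged.

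If it is nonzero, the union of the cones contains every generic vector. This union is closed, so it is $R^n$. □

In particular $\deg A=0$ when $A<0$, since (1.1) then has no solution for $q<0$.

**LEMMA 2.2.** *If all principal minors of $A$ of orders 1, 2 and 3 are negative, there is a set $J$ with $A_{JJ}<0$, $A_{\bar J\bar J}<0$, $A_{J\bar J}>0$ and $A_{\bar JJ}>0$.*

PROOF. Scale the rows by positive numbers so that $a_{ii}=-1$. The minors of order 2 give $a_{ij}a_{ji}>1$ for $i\ne j$. The minor on $\{i,j,k\}$ is

$$(a_{ij}a_{ji}+a_{jk}a_{kj}+a_{ki}a_{ik}-1)+a_{ij}a_{jk}a_{ki}+a_{ji}a_{kj}a_{ik}.$$

The bracket is positive and the last two terms have the same sign, so $a_{ij}a_{jk}a_{ki}<0$. Now take $J=\{j:a_{1j}<0\}$. □

Call $K$ *pure* if $K=\emptyset$ or $A_{KK}<0$, and *mixed* otherwise. Part (ii) below adapts a known principle: minimally semipositive square matrices have nonnegative inverses (Johnson, Kerr and Stanford 1994), and almost semimonotone matrices have nonpositive inverses (Tsatsomeros and Wendler 2019).

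**LEMMA 2.3.** *Let $A\not<0$ be nondegenerate. Suppose that either its diagonal is positive (put $\epsilon=1$), or its principal minors of orders 1, 2 and 3 are negative (put $\epsilon=-1$). Let $q>0$ be generic.*

(i) *The indices of the solutions with pure support add up to $\epsilon$.*

(ii) *If a solution has mixed support $K$, then $(A_{HH})^{-1}\le0$ for some mixed $H\subseteq K$.*

PROOF. If $\epsilon=1$, only the empty set is pure. If $\epsilon=-1$, the pure sets are the subsets of $J$ and the subsets of $\bar J$, with $J$ as in Lemma 2.2. Both $J$ and $\bar J$ are nonempty because $A\not<0$.

(i) The solution $z=0$ has index 1, which settles the case $\epsilon=1$. Let $\epsilon=-1$. The solutions with support in $J$ correspond to those of LCP$(q_J,A_{JJ})$, since $q_{\bar J}+A_{\bar JJ}z_J>0$ holds automatically. Their indices add up to $\deg A_{JJ}=0$. The same holds for $\bar J$. Only $z=0$ has been counted twice, so the total is $0+0-1$.

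(ii) We have $z_K>0$ and $A_{KK}z_K=-q_K<0$. Choose a minimal mixed $H\subseteq K$ for which the convex set

$$U=\{x\in R^H:\ A_{HH}x<0\}$$

contains a positive vector. Suppose that $U$ also contains an $x\ge0$ with a zero coordinate. The set $\{h:x_h>0\}$ is nonempty, and it is pure by minimality. So $\epsilon=-1$, and this set lies in $J$, say. As $H$ is mixed, it contains some $h\in\bar J$. But then $(A_{HH}x)_h>0$, a contradiction.

Thus $U$ meets the positive orthant and misses its boundary, so it lies inside that orthant. This says that $-(A_{HH})^{-1}y>0$ for all $y>0$, whence $(A_{HH})^{-1}\le0$. □

## 3. Matrices of exact order two

Throughout this section $A$ has exact order 2, $n\ge5$, $\epsilon$ is as in Definition 1.1, and $M=A^{-1}$. Jacobi's identity $\det M_{KK}=\det A_{\bar K\bar K}/\det A$ shows that the principal minors of $M$ of order 1 are positive and those of order 2 are negative. Hence

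$$m_{ii}>0,\qquad m_{ij}m_{ji}>0\qquad\text{for all }i,j. \tag{3.1}$$

We also have

$$L=\{i:\ B_i^{-1}\le0\}. \tag{3.2}$$

Indeed, if $i\in L$ then $B_i$ has a positive entry (by Lemma 2.2 when $\epsilon=-1$), so $B_i^{-1}\le0$. Conversely, $B_i^{-1}\le0$ excludes $B_i<0$, since together they would give $B_iB_i^{-1}>0$.

**LEMMA 3.1.** *If $v(A)\ge0$, then*

$$A\not<0,\quad\text{and}\quad M_{i\cdot}>0\ \text{ for every }i\in L. \tag{3.3}$$

PROOF. Take a nonzero $x\ge0$ with $Ax\ge0$. Its existence shows that $A\not<0$. For $i\in L$ put $K=[n]\setminus\{i\}$, $\lambda=x_i/m_{ii}\ge0$ and $y=x-\lambda M_{\cdot i}$. Then $y_i=0$ and $B_iy_K=(Ax)_K\ge0$, so $y\le0$ by (3.2). Thus $\lambda M_{\cdot i}\ge x$, which forces $\lambda>0$ and $M_{\cdot i}\ge0$. Now (3.1) gives $M_{i\cdot}>0$. □

**LEMMA 3.2.** *If (3.3) holds, then $\deg A=\epsilon(1-|L|)$.*

PROOF. Fix a generic $q>0$. Lemma 2.3 applies because $n-2\ge3$. By part (i), it suffices to show that the mixed supports of solutions are precisely the sets $[n]\setminus\{i\}$ with $i\in L$, since each of these has index $-\epsilon$.

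Let a solution have mixed support $K$, and take $H$ from part (ii). Each diagonal entry of $(A_{HH})^{-1}$ is a quotient of principal minors of $A$ of orders $|H|-1$ and $|H|$. It is therefore positive unless $|H|=n-1$. (When $\epsilon=-1$, singletons are pure, so $|H|\ge2$.) Hence $H=[n]\setminus\{i\}$ with $i\in L$. If $K=[n]$, then $z=-Mq$ and $z_i<0$ by (3.3), which is impossible. So $K=H$.

Conversely, let $i\in L$. The set $K=[n]\setminus\{i\}$ is mixed. Put $z_K=-B_i^{-1}q_K>0$, $z_i=0$ and $w=q+Az$. Then $w_K=0$, and the $i$th coordinate of $Mw=Mq+z$ reads $m_{ii}w_i=M_{i\cdot}q>0$. So $(w,z)$ is a solution with support $K$. □

We can now prove Theorem 4.9 of MPS. The hypothesis $v(A)\ge0$ is enough.

**THEOREM 3.1.** *Let $A\in R^{n\times n}$, $n\ge5$, have exact order 2, and let $v(A)\ge0$. Then $A\in Q$ if and only if $|L|\in\{0,2\}$. Moreover $|L|\le2$, with equality if and only if $A^{-1}>0$.*

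PROOF. By Lemmas 3.1 and 3.2, $\deg A=\epsilon(1-|L|)$. So $A\in Q$ whenever $|L|\ne1$, by Lemma 2.1. By (3.1), either $M>0$ or $M$ has a negative entry. It remains to show that $|L|=2$ in the first case, and that $L\ne\emptyset$ implies $|L|=1$ and $A\notin Q$ in the second.

We count again, at a generic $q=-Ap$. The equation in (1.1) becomes

$$z=p+Mw,$$

and we are free to prescribe the signs of the coordinates of $p$.

*Case* (i): $M>0$. Take $p>0$. Then $z>0$, so the only solution is $w=0$, $z=p$. Its index is $-\epsilon$. Thus $\epsilon(1-|L|)=-\epsilon$, and $|L|=2$.

*Case* (ii): $L\ne\emptyset$ and some $m_{jk}<0$. By (3.1), $j\ne k$ and $m_{kj}<0$. Take $p_j,p_k<0$ and all other coordinates of $p$ positive. Consider any solution $(w,z)$.

First, $z\ne0$. For if $i\in L$, then $M_{i\cdot}>0$, so $i\notin\{j,k\}$ and $z_i\ge p_i>0$.

Secondly, $w$ has at least two positive coordinates. If it had none, then $z_j=p_j<0$. If $w_l$ were the only one, then $0=z_l=p_l+m_{ll}w_l$ would give $p_l<0$, so that $l=j$, say. But then $z_k=p_k+m_{kj}w_j<0$.

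Every support therefore has between 1 and $n-2$ elements, so every solution has index $\epsilon$. Consequently

$$s(q)=1-|L|.$$

As $s(q)\ge0$ and $|L|\ge1$, we conclude that $|L|=1$ and $s(q)=0$. Hence $A\notin Q$. □

## 4. Matrices of exact order one

The other characterization in MPS (their Theorems 3.1–3.5) also follows from §2. Here the gain is smaller, since degree theory was already applied to the case $A<0$ by Gowda (1993) and in a referee's remark recorded in MPS. We use two classical facts.

- If all principal minors of $A$ are positive, then $s(q)=1$ for all $q$ (Samelson, Thrall and Wesler 1958).
- If $s(q)<\infty$ for all $q$, then $A$ is nondegenerate (Murty 1972).

Let $c(q)$ be the number of the two cones $\operatorname{pos}(I)$, $\operatorname{pos}(-A)$ that contain $q$.

**THEOREM 4.1.** *Let $A$ be an $N$-matrix of exact order 1 with $n\ge4$, and let $q$ lie on the boundary of neither cone. In the second category, $s(q)=2c(q)$. In the first category, $s(q)=2c(q)+1$, and the two cones have disjoint interiors.*

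PROOF. In the second category $v(A)\le0$, so $A\notin Q$ and $\deg A=0$. In the first category no mixed $H$ has $(A_{HH})^{-1}\le0$: for $H=[n]$ this is the definition, and otherwise the inverse has a positive diagonal. By Lemma 2.3, $\deg A=-1$ and no generic $q>0$ lies in $\operatorname{pos}(-A)$. Only the supports $\emptyset$ and $[n]$ have index $+1$, so in both categories $s(q)=2c(q)-\deg A$ for generic $q$.

It remains to see that $s$ is locally constant off the two boundaries. Take a solution at such a $q$, with support $K$, and put $D=\{d:w_d=z_d=0\}$. If $D=\emptyset$, it continues uniquely to nearby right-hand sides. If $D\ne\emptyset$, our assumption on $q$ gives $K\ne\emptyset$ and $K\cup D\ne[n]$. Near this solution, eliminating $z_K$ leaves a complementarity problem with matrix $A_{DD}-A_{DK}(A_{KK})^{-1}A_{KD}$. Its principal minors are quotients of two negative minors of $A$, so the continuation again exists and is unique. No other solutions appear, since a closed cone that misses $q$ misses a neighbourhood of $q$. □

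For the converse we follow the facet argument of MPS, and finish with the degree.

**THEOREM 4.2.** *Let $n\ge4$ and $s(q)<\infty$ for all $q$. Then $A$ is an $N$-matrix of exact order 1 under either of the following conditions.*

(a) *$A<0$, $s>2$ in the interior of $\operatorname{pos}(-A)$, and $s\le2$ outside $\operatorname{pos}(-A)$.*

(b) *Every column of $A$ and of $A^{-1}$ has a positive entry, $s>1$ in the interiors of the two cones, and $s=1$ outside their union.*

PROOF. $A$ is nondegenerate. Let $K$ and $K\cup\{k\}$ be distinct nonempty proper subsets of $[n]$. The common facet $F$ of their cones has generators from both $I$ and $-A$. No column of $I$ lies in $\operatorname{pos}(-A)$, so $F$ has a point outside $\operatorname{pos}(-A)$.

In (b), $F$ even has a point outside both cones. Since $n\ge4$, we may assume, by the symmetry between $A$ and $A^{-1}$, that two of its generators come from $I$. Choose $l\in K$, then $r$ with $a_{rl}>0$, then a generator $I_{\cdot u}$ with $u\ne r$. The point $\lambda I_{\cdot u}-A_{\cdot l}$ serves for large $\lambda$.

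If the minors on $K$ and $K\cup\{k\}$ had opposite signs, their cones would overlap at generic points near the point found. This gives two solutions, and in (a) also $z=0$, contrary to hypothesis. So all proper principal minors have one sign $\sigma$.

In (a), $\sigma=-1$ and $\deg A=0$. A generic $q$ with $s(q)>2$ then has two solutions of index $+1$, so $\det A>0$. In (b), a generic point outside both cones shows that $\deg A=\sigma$. Each of the two cones has a generic point outside the other. As $s>1$ there, that cone must have index $-\sigma$. Hence $\sigma=-1$ and $\det A>0$. □

Conditions (a) and (b) give the second and first categories, respectively. Theorem 3.4 of MPS is (a) applied to $A^{-1}$.

## 5. Concluding remarks

Several results that MPS establish on the way to their theorem can now be read off from §3.

**COROLLARY 5.1.** *Let $A$ have exact order 2, with $n\ge5$.*

(i) *$A\in Q$ if and only if either $A^{-1}>0$, or $A\not<0$ and $L=\emptyset$.*

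(ii) *$v(A)$ and $v(A^t)$ are both positive if (3.3) holds, and both negative otherwise.*

(iii) *If every $B_i$ is of the second category, then $v(A)<0$.*

PROOF. (i) Each of $A\in Q$ and $A^{-1}>0$ implies $v(A)>0$, so that Theorem 3.1 applies. If $A\not<0$ and $L=\emptyset$, then $\deg A=\epsilon$ by Lemma 3.2.

(ii) If (3.3) fails, then $v(A)<0$ by Lemma 3.1. Suppose that it holds. If $L=\emptyset$, then $A\in Q$. If $i\in L$, then $M_{\cdot i}>0$, so $My>0$ for some $y>0$ near $I_{\cdot i}$. In both cases $v(A)>0$. By (3.1) and (3.2), condition (3.3) is invariant under transposition.

(iii) Suppose $v(A)\ge0$. Then $A$ has a nonnegative entry, which survives in all but at most two of the $B_i$. So $|L|\ge n-2\ge3$, contrary to Theorem 3.1. □

This contains Lemma 4.3 and Theorems 4.2, 4.4 and 4.5 of MPS. We have not treated exact orders greater than 2, for which the sign relations (3.1) are no longer available.

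## References

Cottle, R. W., Pang, J. S. and Stone, R. E. (1992). *The Linear Complementarity Problem*. Academic Press, Boston, MA.

Gowda, M. S. (1993). Applications of Degree Theory to Linear Complementarity Problems. *Math. Oper. Res.* **18** 868–879.

Howe, R. and Stone, R. (1983). Linear Complementarity and the Degree of Mappings. In *Homotopy Methods and Global Convergence* (B. C. Eaves et al., Eds.), Plenum Press, NY.

Johnson, C. R., Kerr, M. K. and Stanford, D. P. (1994). Semipositivity of Matrices. *Linear and Multilinear Algebra* **37** 265–271.

Kaplansky, I. (1945). A Contribution to von Neumann's Theory of Games. *Ann. Math.* **46** 474–479.

Mohan, S. R., Parthasarathy, T. and Sridhar, R. (1994). The Linear Complementarity Problem with Exact Order Matrices. *Math. Oper. Res.* **19** 618–644.

Mohan, S. R. and Sridhar, R. (1992). On Characterizing N-Matrices Using Linear Complementarity. *Linear Algebra Appl.* **160** 231–245.

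Murty, K. G. (1972). On the Number of Solutions to the Complementarity Problem and Spanning Properties of Complementary Cones. *Linear Algebra Appl.* **5** 65–108.

Olech, C., Parthasarathy, T. and Ravindran, G. (1991). Almost N-Matrices and Linear Complementarity. *Linear Algebra Appl.* **145** 107–125.

Samelson, H., Thrall, R. M. and Wesler, O. (1958). A Partition Theorem for Euclidean n-Space. *Proc. Amer. Math. Soc.* **9** 805–807.

Sridhar, R. (1996). The Degree of an Exact Order Matrix. *Math. Oper. Res.* **21** 427–441.

Tsatsomeros, M. J. and Wendler, M. (2019). Semimonotone Matrices. *Linear Algebra Appl.* **578** 207–224.
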